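\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{On the deviations of the sample autocovariance of a L\'evy driven moving average process under renewal sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A L\'evy driven moving average process is observed at the points of an independent renewal sequence. We ask how far into the tails the normal approximation of its sample moments remains valid, and what replaces it. For short memory kernels, and under regular variation of two logarithmic tail functions, we find the exact logarithmic asymptotics of the sample mean, autocovariance and autocorrelation at all scales between the central limit theorem and deviations of order one. Past an explicit threshold, the cost of a deviation is governed by a cluster of sampling times on a high excursion of the process. For a Gaussian process at Poisson times, the sample autocovariance exceeds its mean by $x$ with probability $\exp(-(1+o(1))\sqrt{xn\log n/\gamma(0)})$, whereas this probability is exponentially small on a lattice. We apply the results to the Ornstein-Uhlenbeck process and give a weighted estimator which removes the effect.
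\end{abstract}

\noindent{\bf Mathematics subject classification:} 60F10, 60G10, 60G51, 60K05, 62M10.

\smallskip
\noindent{\bf Key words:} large deviations, L\'evy process, moderate deviations, moving average process, Ornstein-Uhlenbeck process, renewal sampling, sample autocovariance, sample mean.

\section{Introduction}

This paper determines the probability that a sample moment of a renewal sampled moving average process is far from its expectation. Let
\begin{equation}\label{X}
X_t=\int_\R f(t-s)\dd L_s,\qquad t\in\R,
\end{equation}
where $L$ is a two-sided L\'evy process with mean zero and $\sigma^2:=\E L_1^2\in(0,\infty)$, and $f$ is a deterministic kernel. The choice $f(s)=e^{-as}\one_{[0,\infty)}(s)$ gives the Ornstein-Uhlenbeck (OU) process. Let $(W_k)_{k\in\Z}$ be i.i.d.\ positive waiting times, independent of $L$, and put
\[
T_0:=0,\qquad T_k-T_{k-1}:=W_k,\qquad Y_k:=X_{T_k},\qquad k\in\Z.
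\]
We write $\gamma(l):=\E(Y_0Y_l)$ and $\rho(l):=\gamma(l)/\gamma(0)$, and we study
\[
\overline Y_n:=\frac1n\sum_{k=1}^nY_k,\qquad
\gamma_n^*(l):=\frac1n\sum_{k=1}^nY_kY_{k+l},\qquad
\rho_n^*(l):=\frac{\gamma_n^*(l)}{\gamma_n^*(0)}.
\]

Brandes and Curato \cite{BC} proved that these statistics are asymptotically normal, extending the work of Cohen and Lindner \cite{CL} on equidistant sampling. They also found that Poisson sampling gives the smaller asymptotic variance when a large OU parameter is estimated. Later work on renewal sampling concerns mixing \cite{BCS}, CARMA estimation \cite{BFS} and long memory \cite{OP}.

In the central limit theorem, the two sampling schemes differ only in the variance. We show that in the tails they differ in the order of decay. A renewal sequence may put $K$ points into a bounded interval on which $X$ has height $H$. This adds about $KH^2$ to $n\gamma_n^*(l)$, at every lag $l$. The effects of the two rare events multiply, while their logarithmic costs only add. If $L$ is a Brownian motion and the sampling is Poisson, we obtain
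\begin{equation}\label{head}
\log P(\rho_n^*(l)>\varrho)\sim-\sqrt{\frac{\varrho-\rho(l)}{1-\varrho}\;n\log n},\qquad \rho(l)<\varrho<1,
\end{equation}
for all kernels in our class. In general the speed depends on the tail of $L_1$ and on the law of $W_1$ near zero, and the constant is given by a norm of the operator of convolution with $f$. Our main result, Theorem \ref{thm:acov}, is a large deviation principle for the vector of sample autocovariances. It covers the Gaussian range, the cluster range and the transition between them.

For equidistant observations, large deviations of Gaussian quadratic forms have speed $n$, see Bercu et al.\ \cite{BGR}, and moderate deviations for moving averages are treated by Djellout et al.\ \cite{DGW}. For our model, the best bounds that we know come from the inequality of Merlev\`ede et al.\ \cite{MPR}. If $Y$ mixes at an exponential rate, it gives an upper bound $e^{-c\sqrt n}$ for the probability in \eqref{head}, and that paper also yields moderate deviations in a restricted range. We obtain matching upper and lower bounds, including logarithmic factors and constants. We need neither a mixing condition nor a moment of $W_1$.

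The competition between occupation numbers and heights is known from random walk in random scenery, see \cite{AC,FMW,GHK,GKS}, and variational constants of Gagliardo-Nirenberg type appear in \cite{GKS}. Clustering of Poisson points also governs the upper tail of random geometric graphs \cite{CH}. The form of our transition is the one found for i.i.d.\ stretched exponential variables by Nagaev \cite{Nag} and Brosset et al.\ \cite{BKLP}. The study of large deviations under random sampling goes back at least to McGurk \cite{McG}. Recently, \cite{HY} showed that Poisson sampling shortens the Gaussian range of the Hayashi-Yoshida estimator, where the cause is a single long gap.

Section 2 contains the assumptions and three basic estimates. In Section 3 we split a sample moment into a cluster and a bounded, finitely dependent remainder. Sections 4 and 5 give the results for the sample mean and for the sample autocovariance and autocorrelation. Section 6 treats the OU process, and Section 7 closes the paper.

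\section{Preliminaries}

We call a function $f$ a \emph{kernel} if it is c\`adl\`ag and $\|f\|_*:=\sum_{j\in\Z}\sup_{[j,j+1]}|f|<\infty$. A \emph{step kernel} is a finite linear combination of indicators of bounded intervals $[s,t)$. Step kernels are dense among kernels for $\|\cdot\|_*$. We write $X^{f_1}$ for the process \eqref{X} with kernel $f_1$. Our assumptions are the following.
\begin{itemize}
\item[(K)] $f$ is a non-zero kernel.
\item[(W)] $W_1>0$ a.s., $\phi(x):=-\log P(W_1\le1/x)$ is finite for all $x>0$, and $\Phi(x):=x\phi(x)$ is regularly varying at infinity with index $p\in[1,\infty)$.
\item[(L)] $\Lambda(x):=-\log P(|L_1|>x)$ is regularly varying at infinity with index $\alpha>0$.
\end{itemize}
Note that $\phi(x)\to\infty$. Exponential, gamma, Weibull and lognormal waiting times have $p=1$, and inverse Gaussian ones have $p=2$. We use standard facts on regular variation \cite{BGT} without comment.

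There are two cases. In case (B), $L$ is a Brownian motion, $\Lambda(x)\sim x^2/(2\sigma^2)$, and we put $r:=2$. In case (J), the L\'evy measure is non-zero and we put $r:=1$. Then $\Lambda(x)=O(x\log x)$ by \cite[Theorem 26.1]{Sato}, so $\alpha\le1$. The conjugate exponents of $p$ and $r$ are $p'$ and $r'$.

The degree $d=1$ will refer to the sample mean and $d=2$ to the sample autocovariance. Define
\begin{align}
\theta_d&:=\Big(\frac1p+\frac d\alpha\Big)^{-1},\qquad
V_d(b):=\inf\{\Phi(x)+\Lambda(y):x,y>0,\ xy^d\ge b\},\label{V}\\
M_d&:=M_d(f):=\sup\Big\{\Big|\int_\R g(t)\,(f*u)(t)^d\dd t\Big|:\ g\ge0,\ \|g\|_p\le1,\ \|u\|_r\le1\Big\}.\label{M}
\end{align}
One should think of $g$ as the density of the cluster and of $f*u$ as the shape of the excursion. We always assume $\theta_d<1$. This excludes only $d=1$ in case (B) with $p\ge2$, for which see Remark \ref{rem:sharp}.

Young's inequality, applied to the sequence $(\int_j^{j+1}|u|)_{j\in\Z}$, gives
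\begin{equation}\label{young}
\Big(\sum_{j\in\Z}\sup_{[j,j+1]}|f*u|^r\Big)^{1/r}\le2\|f\|_*\|u\|_r .
\end{equation}
Since $dp'\ge r$, it follows that $M_d(f)^{1/d}$ is a norm which is bounded by $2\|f\|_*$. If $p=1$, then $M_d=\|f\|_{r'}^d$. In case (J), convexity in $u$ allows us to replace $f*u$ in \eqref{M} by the translates of $f$, so that
\[
M_1=\max\{\|f^+\|_{p'},\|f^-\|_{p'}\},\qquad M_2=\|f\|_{2p'}^2 .
\]
In case (B), $M_2$ is the squared norm of $u\mapsto f*u$ as an operator from $L^2$ to $L^{2p'}$.

Let $[n]:=\{1,\dots,n\}$. We call the intervals $[j,j+1)$ \emph{cells} and put $\mathcal C_j:=\{k\in[n]:T_k\in[j,j+1)\}$. For $A\subset\N$ let $N_j(A):=\#\{k\in A:T_k\in[j,j+1)\}$, and let $N_j:=N_j([n])$. Probability, expectation and $L^q$-norm given $T=(T_k)$ are denoted by $P_T$, $\E_T$ and $\|\cdot\|_{q,T}$. Constants $c,C>0$ may change from line to line. We apply Hoeffding's inequality also to bounded, finitely dependent sequences, by splitting the indices into residue classes.

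Our first lemma gives the cost of a cluster.

\begin{lemma}\label{lem:count}
Let $\delta>0$, $N^{(\delta)}:=\#\{k\ge0:T_k\le\delta\}$ and $N:=N^{(1)}$.

\noindent(a) We have $-\log P(N^{(\delta)}>m)=-\log P(T_m\le\delta)\sim\delta^{1-p}\Phi(m)$ as $m\to\infty$. In particular, $\E e^{c\Phi(N)}<\infty$ for $c<1$.

\noindent(b) List from left to right the non-zero numbers of points $T_1,\dots,T_n$ in the intervals $[j\delta,(j+1)\delta)$, and fill the list up to length $n$ with zeros. This vector is stochastically dominated by $n$ independent copies of $N^{(\delta)}$.
\end{lemma}

\begin{proof}
(a) Put $x=m/\delta$, so that $m\phi(x)\sim\delta^{1-p}\Phi(m)$. Clearly $P(T_m\le\delta)\ge e^{-m\phi(x)}$. For fixed $t>0$ we have $P(W_1\le t/x)=\exp(-(t^{1-p}+o(1))\phi(x))$. Splitting the range of $xW_1$ into finitely many intervals, we obtain for $c>0$
\[
\E e^{-cx\phi(x)W_1}\le\exp\Big(-\big(\inf_{t>0}(ct+t^{1-p})+o(1)\big)\phi(x)\Big).
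\]
By Markov's inequality, $-\log P(T_m\le\delta)\ge(\inf_t(ct+t^{1-p})-c+o(1))\,m\phi(x)$. Take $c=p-1$ if $p>1$, and let $c\downarrow0$ if $p=1$.

(b) Let $\tau_i$ be the index of the first of the points $T_1,T_2,\dots$ in the $i$-th occupied interval. These indices are stopping times, and $\tau_{i+1}-\tau_i\le\#\{k\ge0:T_{\tau_i+k}-T_{\tau_i}\le\delta\}$. The right-hand side is a copy of $N^{(\delta)}$ independent of the past up to $\tau_i$. The claim follows by induction.
\end{proof}

Next we need the cost of a high excursion, uniformly in the integrand.

\begin{lemma}\label{lem:levy}
(a) For each $\eps>0$ there are $\eta,x_0>0$ such that
\[
P\Big(\Big|\int_\R F\dd L\Big|\ge x\Big)\le e^{-(1-\eps)\Lambda(x)}
\]
whenever $x\ge x_0$, $\|F\|_{r'}\le1$ and, in case (J), $\|F\|_1\le x^\eta$.

\noindent(b) In case (J), $-\log P(|L_\delta|>x)\sim\Lambda(x)$ for each $\delta\in(0,1]$.
\end{lemma}

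\begin{proof}
Case (B) is immediate, so consider (J). Fix $\eps'\in(0,1/4)$. Write $L$ as the sum of a drift, a centred L\'evy process $L'$ with jumps bounded by $\tau$, and $\Pi^+-\Pi^-$. Here $\Pi^\pm$ add up the moduli of the positive and negative jumps of size exceeding $\tau$. We have
\[
\log\E\exp\Big(s\int F\dd L'\Big)\le\tfrac12\sigma^2s^2e^{|s|\tau}\|F\|_1\qquad\text{if }\|F\|_\infty\le1 .
\]
Take $s=\pm(\log x)/(4\tau)$ and recall that $\Lambda(x)=O(x\log x)$. For a small fixed $\tau$ and large $x$, we get
\begin{equation}\label{smalljumps}
P\Big(\Big|\int F\dd L'\Big|>\eps'x\Big)\le e^{-2\Lambda(x)}\qquad\text{if }\|F\|_\infty\le1,\ \|F\|_1\le\sqrt x .
\end{equation}
For such $F$ the drift contributes $o(x)$.

Let $\Xi$ be a compound Poisson process, $0<t_0\le t\le x^{\alpha/4}$, and $m:=\lceil4\Lambda(x)/(\alpha\log x)\rceil$. For large $x$, the probability of more than $m$ jumps up to time $t$ is at most $(Ct/m)^m\le e^{-2\Lambda(x)}$. Comparing the Poisson weights of at most $m$ jumps, we obtain for all Borel sets $S$
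\begin{equation}\label{intensity}
P(\Xi_t\in S)\le e^{-2\Lambda(x)}+(t/t_0)^mP(\Xi_{t_0}\in S).
\end{equation}

(a) By independence, $P(\Pi_1^\pm>x)\le2P(|L_1|>x-C)$. Since $s^\alpha+(1-s)^\alpha\ge1$ on $[0,1]$, the process $\Pi:=\Pi^++\Pi^-$ satisfies $P(\Pi_1>x)\le e^{-(1+o(1))\Lambda(x)}$. By \eqref{intensity} with $t_0=1$, there is $\eta\in(0,1/4)$ such that $P(\Pi_t>y)\le e^{-(1-\eps')\Lambda(y)}$ for all large $y$ and all $t\le y^{2\eta}$.

Now keep a jump of $\Pi$ at time $s$ with probability $|F(s)|$, independently for all jumps. The sum of the kept jumps has the law of $\Pi_{\|F\|_1}$, and its conditional expectation given $\Pi$ is $\int|F|\dd\Pi$. Jensen's inequality gives, for $y=(1-2\eps')x$ and large $x$,
\[
P\Big(\int|F|\dd\Pi>y+1\Big)\le\E(\Pi_{\|F\|_1}-y)^+\le\int_y^\infty e^{-(1-\eps')\Lambda(z)}\dd z\le e^{-(1-2\eps')\Lambda(y)} .
\]
Together with \eqref{smalljumps} this proves (a), as $\eps'$ is arbitrary.

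(b) The upper bound on the probability follows from (a). For the lower bound, use \eqref{smalljumps}, and \eqref{intensity} with $\Xi=\Pi^+-\Pi^-$, $t=1$ and $t_0=\delta$. This gives
\[
e^{-\Lambda(x)}\le2e^{-2\Lambda(x)}+\delta^{-m}P(|\Xi_\delta|>(1-2\eps')x)\le2e^{-2\Lambda(x)}+2\delta^{-m}P(|L_\delta|>(1-3\eps')x).
\]
Since $m=o(\Lambda(x))$, the claim follows.
\end{proof}

From now on $\alpha'$ denotes any number in $(0,\alpha)$ in case (J), and $\alpha'=2$ in case (B). Integrating the bound in Lemma \ref{lem:levy}(a) gives
\begin{equation}\label{moments}
\Big(\E\Big|\int F\dd L\Big|^s\Big)^{1/s}\le C(\|F\|_1+\|F\|_\infty)\,s^{1/\alpha'},\qquad s\ge2 .
\end{equation}
The third estimate is a conditional moment inequality of Bernstein type. It holds for every waiting time distribution.

\begin{lemma}\label{lem:bern}
Let $l\in\N_0$ and $\kappa\ge1$, and let $I,I'$ be intervals of length at most $\ell$. For $k\in[n]$ let $\Delta_k$ be a function of $T$ and of the increments of $L$ on $T_k+I$ and on $T_{k+l}+I'$. Suppose that $\E_T\Delta_k=0$ and $\|\Delta_k\|_{s,T}\le a_ks^\kappa$ for all $s\ge2$. Then, for even $q\geq2$,
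\[
\Big\|\sum_{k=1}^n\Delta_k\Big\|_{q,T}\le C\Big(\sqrt q\,\Sigma+q^\kappa\max_j\sum_{k\in\mathcal C_j}a_k\Big),\qquad
\Sigma^2:=\sum_j\Big(\sum_{k\in\mathcal C_j}\|\Delta_k\|_{4,T}\Big)^2,
\]
where $C$ depends only on $l,\ell,\kappa$. For $q=2$ the second term can be omitted.
\end{lemma}

\begin{proof}
Fix $T$, and group the indices $k$ according to the pair $(\lfloor T_k\rfloor,\lfloor T_{k+l}\rfloor)$. Each integer is the first entry of at most $l+1$ of these pairs, and the second entry of at most $l+1$. So each group shares increments of $L$ with at most $C(l,\ell)$ other groups. A greedy colouring divides the groups into at most $C(l,\ell)+1$ classes, within which the group sums $Z_i$ are independent. It suffices to treat one class, and $q=2$ is then clear.

Let $a:=(2q)^{\kappa-1}\max_j\sum_{k\in\mathcal C_j}a_k$. For integers $2\le s\le q$, the Cauchy-Schwarz inequality gives $\E_T|Z_i|^s\le\|Z_i\|_{4,T}^2(2as)^{s-2}$. Hence, for $0<t\le1/(4ea)$,
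\[
\frac{t^q}{q!}\,\E_T\Big(\sum_iZ_i\Big)^q\le\prod_i\Big(1+\sum_{s=2}^q\frac{t^s\,\E_T|Z_i|^s}{s!}\Big)\le e^{4t^2\Sigma^2}.
\]
Choose $t=\min\{\sqrt q/\Sigma,1/(4ea)\}$.
\end{proof}

\begin{corollary}\label{cor:bern}
Let $f_1,f_2$ be kernels, $P_k:=X^{f_1}_{T_k}X^{f_2}_{T_{k+l}}$ and $\kappa\ge2/\alpha'$. Let $a_k\ge0$ be $T$-measurable and $A_j:=\sum_{k\in\mathcal C_j}a_k$. Then, for even $q\ge2$,
\[
\Big\|\sum_{k=1}^na_k(P_k-\E_TP_k)\Big\|_{q,T}\le C\|f_1\|_*\|f_2\|_*\Big(\Big(q\sum_jA_j^2\Big)^{1/2}+q^\kappa\max_jA_j\Big).
\]
The same holds without the factor $\|f_2\|_*$ for $P_k:=X^{f_1}_{T_k}$ and $\kappa\ge\max\{1,1/\alpha'\}$. For $q=2$ the second term can be omitted.
\end{corollary}

\begin{proof}
Write each kernel as the sum of its restrictions to the cells. Apply Lemma \ref{lem:bern} with $\ell=1$ and \eqref{moments} to each resulting term, and add up.
\end{proof}

\section{Clusters and Truncation}

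In this section we treat both degrees at once and drop the index $d$ from $\theta,V,M$. For $d=1$ put $h:=0$ and $\xi_k:=Y_k$. For $d=2$ fix $h\in\N_0$ and put $\xi_k:=(Y_kY_{k+l})_{l=0,\dots,h}$. Let $\one:=(1,\dots,1)\in\R^{h+1}$ and
\[
S_n:=\sum_{k=1}^n(\xi_k-\E\xi_k),\qquad\bZ:=\lim_{n\to\infty}n^{-1}\mathbf{Cov}(S_n).
\]
Since $\sup_u\sum_k\E|f(u+T_k)|\le C\|f\|_*$, the summability conditions of \cite[Sections 3 and 4]{BC} are satisfied. So the limit exists, and it is the asymptotic variance or covariance matrix computed there.

Let $(x_n)$ be a bounded positive sequence with $nx_n^2\to\infty$, and put
\[
b:=nx_n,\qquad v:=v_n:=\min\{nx_n^2,V(nx_n)\}.
\]
By regular variation there are sequences $K,H,w\to\infty$ with $KH^d=b$ and $\Phi(K)\sim\Lambda(H)\sim w$. They are the size, the height and the cost of the cluster. For $z>0$,
\begin{equation}\label{scaling}
\frac{V(zb)}w\to\min\{s^p+t^\alpha:st^d\ge z\}=z^\theta\min\{s^p+t^\alpha:st^d\ge1\}.
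\end{equation}
In particular $v=O(w)$. Moreover,
\begin{equation}\label{orders}
H=w^{1/\alpha+o(1)},\quad b=w^{1/\theta+o(1)},\quad K=o(w),\quad w=o(b),\quad\log n=O(\log w).
\end{equation}

For a finite set $A\subset\N$ define
\[
\Gamma_f(A):=\sup_{\|u\|_r\le1}\Big|\sum_{k\in A}(f*u)(T_k)^d\Big| .
\]
Let $\|N(A)\|$ denote $(\sum_jN_j(A)^2)^{1/2}$ if $(r,d)=(2,1)$, and $\max_jN_j(A)$ otherwise. By \eqref{young},
\begin{equation}\label{Gamma}
\Gamma_f(A)\le(2\|f\|_*)^d\,\|N(A)\| .
\end{equation}

\begin{lemma}\label{lem:net}
For each $\eps>0$ there is $\eta_\eps>0$ with the following property. Let $f$ be a kernel, $s,t>0$ and $\overline K=o(w)$, with $\overline K\le Kw^{\eta_\eps}$ in case (J). Then, for large $n$ and all $T$-measurable $A\subset\N$,
\[
P_T\Big(\Big|\sum_{k\in A}Y_k^d\Big|\ge st^db\Big)\le e^{-(1-\eps)t^\alpha w}\qquad\text{on }\{|A|\le\overline K,\ \Gamma_f(A)\le sK\}.
\]
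This remains true if $Y_k$ is replaced by $Y_{k+l}-Y_k$ and, in $\Gamma_f(A)$, the value $(f*u)(T_k)$ by $(f*u)(T_{k+l})-(f*u)(T_k)$.
\end{lemma}

\begin{proof}
For $d=1$ let $F:=(sK)^{-1}\sum_{k\in A}f(T_k-\cdot)$. By duality $\|F\|_{r'}\le1$, and $\|F\|_1\le C\overline K/K$. Apply Lemma \ref{lem:levy}(a) with $x=tH$.

For $d=2$ take an $\eps'$-net of the unit sphere of $\R^A$ with at most $(3/\eps')^{|A|}=e^{o(w)}$ elements. For $y$ in the net let $F_y:=(sK)^{-1/2}\sum_{k\in A}y_kf(T_k-\cdot)$. Then $\|F_y\|_{r'}\le1$ and $\|F_y\|_1\le C(\overline K/K)^{1/2}$. If $\sum_AY_k^2\ge st^2b$, then $\int F_y\dd L\ge(1-\eps')tH$ for some $y$ in the net. Lemma \ref{lem:levy}(a) and a union bound give the claim for small $\eps'$. The proof for differences is the same.
\end{proof}

We call $A\subset[n]$ a \emph{$J$-cluster} if it is a union of at most $J$ integer intervals $\{i,\dots,i'\}$ with $T_{i'}-T_i\le1$. There are at most $(n+1)^{2J}=e^{o(w)}$ such sets.

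\begin{proposition}\label{prop:upper}
Let $f$ be a non-zero step kernel, $J\in\N$ and $z,\beta,R>0$. Then

\noindent(a) $P\big(|\sum_{k\in A}Y_k^d|\ge Mzb\text{ for some $J$-cluster }A\big)\le\exp(-(z^\theta+o(1))V(b))$,

\noindent(b) $P\big(|\sum_{k\in A}(\xi_k-Y_k^d\one)|>\beta b\text{ for some $J$-cluster }A\big)=O(e^{-Rw})$.
\end{proposition}

\begin{proof}
(a) Let $\delta\in(0,1)$. On each interval $[j\delta,(j+1)\delta)$, let $g_A$ equal the number of points $T_k$, $k\in A$, in that interval divided by $K\delta$. Then $|A|=K\|g_A\|_1\le3JK\|g_A\|_p$. We claim that, for given $\eps>0$ and small $\delta$, all $J$-clusters satisfy
\begin{equation}\label{sharp}
\Gamma_f(A)\le(M+\eps)K\|g_A\|_p .
\end{equation}
For $p=1$ this is clear from $M=\|f\|_{r'}^d$. For $p>1$ put $f_\delta(t):=\sup_{|s|\le\delta}|f(t+s)-f(t)|$. This function is bounded and vanishes outside a set of measure $O(\delta)$. For $\psi=f*u$ with $\|u\|_r\le1$ we have
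\[
\Big|\sum_{k\in A}\psi(T_k)^d-K\int g_A\psi^d\Big|\le CK\int g_A\,(f_\delta*|u|).
\]
The last integral is at most $\|g_A\|_1\|f_\delta\|_2$ in case (B), and at most $\|g_A\|_p\|f_\delta\|_{p'}$ in case (J). This proves \eqref{sharp}.

Let $\Theta$ be the maximum of $\|g_A\|_p$ over all $J$-clusters. Then $\Theta^p$ is bounded by the sum of the $\lceil J(\delta^{-1}+2)\rceil$ largest of the numbers $\delta^{1-p}(m/K)^p$, where $m$ runs through the list in Lemma \ref{lem:count}(b). By Lemma \ref{lem:count}(a), $\delta^{1-p}(N^{(\delta)}/K)^p$ exceeds $y>0$ with probability $e^{-(y+o(1))w}$. The same upper bound holds for a sum of a fixed number of independent copies. A union bound over their positions in the list gives
\begin{equation}\label{Theta}
P(\Theta\ge s)\le e^{-(s^p+o(1))w},\qquad s\ge0 .
\end{equation}
On $\{s\le\Theta<s+\eps\}$ apply Lemma \ref{lem:net} to each $J$-cluster, with $t$ defined by $(M+\eps)(s+\eps)t^d=Mz$. This part of the event in (a) has probability at most $\exp(-(s^p+(1-\eps)t^\alpha+o(1))w)$. Sum over $s\in\eps\N_0$ up to a large bound, use \eqref{Theta} above that bound, and let $\eps\to0$. Now (a) follows from \eqref{scaling}.

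(b) Only $d=2$ needs proof. For $\|u\|_r\le1$, the function $\psi=f*u$ is bounded by $C$ and has variation at most $C$ on every unit interval. Hence $\sum_{k\in A}(\psi(T_{k+l})-\psi(T_k))^2\le C$ for $l\le h$ and all $J$-clusters. So Lemma \ref{lem:net} applies to the differences with arbitrarily small $s$, the size of $A$ being controlled by \eqref{Theta}. Outside an event of probability $O(e^{-Rw})$, all $J$-clusters therefore satisfy $\sum_A(Y_{k+l}-Y_k)^2\le\beta'b$, for any fixed $\beta'>0$, and by (a) also $\sum_AY_k^2\le C(R)b$. The Cauchy-Schwarz inequality finishes the proof.
\end{proof}

To separate a cluster from the rest of the sample, we use the i.i.d.\ sequence
\[
\omega_k:=\big(W_k,\ (L_{(T_{k-1}+t)\wedge T_k}-L_{T_{k-1}})_{t\ge0}\big),\qquad k\in\Z .
\]
If $f$ is a step kernel supported in $[-\ell,\ell]$, then $\xi_k$ is a function of $\omega_{k-m},\dots,\omega_{k+h+m}$ on the event
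\[
G_k(m):=\{T_k-T_{k-m}>\ell,\ T_{k+h+m}-T_{k+h}>\ell\}.
\]
The next result shows that Proposition \ref{prop:upper}(a) is sharp.

\begin{proposition}\label{prop:lower}
Let $f$ be a non-zero step kernel and $z,\beta>0$. There are $m\in\N$, integers $k_0=O(K)$, signs $\varsigma_n$ with $\varsigma_n=1$ if $d=2$, and events $\mathcal E_n\in\sigma(\omega_k:k\le k_0+m)$ such that
\[
P(\mathcal E_n)\ge\exp(-(z^\theta+o(1))V(b))\qquad\text{and}\qquad\Big|\frac1b\sum_{k=1}^{k_0}\xi_k-\varsigma_nMz\one\Big|\le\beta\ \text{ on }\mathcal E_n .
\]
\end{proposition}

\begin{proof}
Let $(s,t)$ with $st^d=z$ attain the first minimum in \eqref{scaling}, and let $\eps>0$. We choose a measure $\pi$ and a function $\psi$ such that $|\int\psi^d\dd\pi|$ is within $\eps$ of $M$. Here $\psi=f*u$ with $\|u\|_2=1$ in case (B), and $\psi=f(\cdot-t_0)$ in case (J). If $p=1$, we can take $\pi=\delta_0$ and $\psi$ continuous at $0$. If $p>1$, by approximation and translation we can take $\pi=g\dd t$, where $\|g\|_p=1$ and $g$ has values $g_i>0$ on finitely many adjacent intervals $I_i$ starting at $0$ and vanishes elsewhere.

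We first place the sampling times. Let $\eps_n\to0$ slowly enough. If $p=1$, require $W_k\le\eps_n/K$ for $1\le k\le k_0:=\lfloor sK\rfloor$. If $p>1$, require for $i=1,2,\dots$ in turn that the next $\lfloor sKg_i|I_i|\rfloor$ waiting times satisfy $1-\eps_n<sKg_iW_k\le1$, and let $k_0$ be their total number. For $p>1$ and fixed $\eps'\in(0,1)$ we have $P(1-\eps'<xW_1\le1)\sim e^{-\phi(x)}$. So in both cases the probability of the requirement is $e^{-(s^p+o(1))w}$. Require also $T_{k_0+m}-T_{k_0+h}>\ell$, which costs at most a factor $1/2$ for a large fixed $m$. Call the resulting event $\mathcal T_n$. Uniformly on $\mathcal T_n$, the measure $K^{-1}\sum_{k=1}^{k_0}\delta_{T_k}$ converges weakly to $s\pi$. Hence $K^{-1}\sum_{k=1}^{k_0}\psi(T_k)^d\to s\int\psi^d\dd\pi$.

Now we produce the excursion. In case (B) let $\chi:=\int u\dd L$ and $A_0:=\emptyset$. In case (J) let $\chi:=L_{t_0+\delta}-L_{t_0}$, and let $A_0$ be the set of $k\in[k_0]$ for which $f(T_k-\cdot)$ is not constant on $[t_0,t_0+\delta]$. On $\mathcal T_n$ we have $|A_0|\le C\delta K$ for large $n$. For $k\in[k_0]\setminus A_0$,
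\[
Y_k=\psi(T_k)\chi+Y_k',
\]
where, given $T$, the vector $(Y_k')$ is independent of $\chi$ and $\E_TY_k'^2\le\gamma(0)$. By the normal tail or Lemma \ref{lem:levy}(b), one of the two events $\{tH<\pm\chi\le(1+\eps)tH\}$ has probability $e^{-(t^\alpha+o(1))w}$. Independently of it, $\sum Y_k'^2\le CK$ with conditional probability at least $1/2$. If both occur, then
\[
\sum_{k\in[k_0]\setminus A_0}Y_k^d=\chi^d\sum_{k\in[k_0]\setminus A_0}\psi(T_k)^d+o(b).
\]
For small $\delta$, Lemma \ref{lem:net} and \eqref{Gamma} show that $|\sum_{A_0}Y_k^d|>\eps b$ has conditional probability at most $e^{-2t^\alpha w}$. Finally, on $\mathcal T_n$ the set $[k_0]$ is a $J$-cluster for a fixed $J$, so Proposition \ref{prop:upper}(b) lets us pass from $Y_k^d\one$ to $\xi_k$.

Choose first $\eps$ and then $\delta$ small. Let $\mathcal E_n$ be the intersection of $\mathcal T_n$ with the event that the asserted inequality holds, for the sign found above. It has the required measurability, and its probability is at least $e^{-(s^p+t^\alpha+o(1))w}$.
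\end{proof}

We now show that everything outside the clusters can be truncated. A sequence of events is called \emph{$R$-small} if its probabilities are $O(e^{-Rv})$.

\begin{proposition}\label{prop:trunc}
Let $\beta,R>0$. There are a non-zero step kernel $\wt f$, a number $\eps>0$, and a centred sequence $\zeta_k=\zeta(\omega_{k-m},\dots,\omega_{k+h+m})$ with bounded $\zeta$ such that the following holds. Let $\wt Y_k,\wt\xi_k,\wt M$ be built from $\wt f$, and put $B_n:=\sum_{k=1}^n\zeta_k$ and $\wt\bZ:=\lim n^{-1}\mathbf{Cov}(B_n)$.

\noindent(a) We have $\|\wt\bZ^{1/2}-\bZ^{1/2}\|\le\beta$ and $|\wt M-M|\le\beta$.

\noindent(b) For all $T$-measurable sets $U=U_n\subset[n]$ with $|U|/K$ bounded by a constant, the events
\[
\Big\{\Big|S_n-B_n-\sum_{k\in U}\wt\xi_k\Big|>\beta b,\quad\max_jN_j([n]\setminus U)\le\eps K\Big\}
\]
are $R$-small.
\end{proposition}

\begin{proof}
\emph{Step 1: the occupation numbers.} Let $\kappa_0:=\max\{1,d/\alpha\}$, so that $\kappa_0<1/\theta$. Fix $\eta>0$ with $5\eta<1/\theta-\kappa_0$ and $2p\eta\le\eta_{1/2}$. Put
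\[
K_0:=bw^{-\kappa_0-\eta},\qquad D:=\bigcup_{j:N_j>K_0}\mathcal C_j,
\]
and write $A^+:=A+\{0,\dots,h\}$, so that $N_j(A^+)\le(h+1)N_j(A)+h$. By \eqref{orders}, $w^\eta\le K_0=o(K)$. Let $q$ be the least even integer with $q\ge v$, and let $\kappa:=\kappa_0+\eta/2$. Then, for large $n$,
\begin{equation}\label{q}
\sqrt{qn}\le2b,\qquad K_0q^\kappa=o(b).
\end{equation}

By Lemma \ref{lem:count}(a), $\E\exp(\frac12\Phi(N)\one_{\{N>w^\eta\}})=1+o(1/n)$. So, by Lemma \ref{lem:count}(b), there is $C_0=C_0(R)$ such that the complement of
\[
\mathcal G:=\Big\{\sum_j\Phi(N_j)\one_{\{N_j>w^\eta\}}\le C_0w\Big\}
\]
is $R$-small. On $\mathcal G$ we have $|D|\le C_0w/\phi(K_0)=o(w)$. In case (J), $K_0=Kw^{-\eta+o(1)}$, and hence also $|D^+|\le Kw^{2p\eta}$. By Lemma \ref{lem:net} and \eqref{Gamma}, there is therefore $C_1=C_1(R)$ such that, for every kernel $f_1$, every $s>0$ and all $T$-measurable $A\subset D^+$,
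\begin{equation}\label{dense}
\Big\{\|N(A)\|\le sK,\ \Big|\sum_{k\in A}(X_{T_k}^{f_1})^d\Big|>C_1\|f_1\|_*^d\,sb\Big\}\quad\text{is $R$-small.}
\end{equation}
On $\mathcal G$ we also have $\max_jN_j\le CK$. If $p<2$, then $x^2/\Phi(x)$ has positive index, which gives $\sum_{j:N_j>K_0}\min\{N_j,sK\}^2\le2C_0s^{2-p}K^2$ for fixed $s>0$ and large $n$. So, in all cases, on $\mathcal G$ and for large $n$,
\begin{equation}\label{norms}
\|N(D^+)\|\le CK,\qquad\|N(A^+)\|\le s(\eps)K\quad\text{if }A\subset D,\ \max_jN_j(A)\le\eps K,
\end{equation}
where $s(\eps)\to0$ as $\eps\to0$.

For fixed $m'\ge0$ we claim that, outside an $R$-small event,
\begin{equation}\label{sparse}
\sum_jN_j^2\one_{\{m'<N_j\le K_0\}}\le2n\,\E(N^2\one_{\{N>m'\}}).
\end{equation}
On $\mathcal G$, the cells with $w^\eta<N_j\le K_0$ contribute at most $C_0wK_0=o(b)=o(n)$. For the other cells apply Lemma \ref{lem:count}(b) and Hoeffding's inequality to copies of $\min\{N,w^\eta\}^2\one_{\{N>m'\}}$. The exceptional probability is at most $\exp(-cnw^{-4\eta})$, and $nw^{-4\eta}/w\to\infty$.

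\emph{Step 2: replacing the kernel.} Let $\wt f$ be a step kernel with $\delta:=\|f-\wt f\|_*\le1$. The constants $C$ in this step do not depend on $\wt f$. With $\Xi_k:=\xi_k-\wt\xi_k$,
\[
\sum_{k=1}^n(\Xi_k-\E\Xi_k)=\sum_{k=1}^n(\E_T\Xi_k-\E\Xi_k)+\sum_{k\in[n]\setminus D}(\Xi_k-\E_T\Xi_k)+\sum_{k\in D}\Xi_k+O(|D|).
\]
The terms of the first sum are centred, $h$-dependent and bounded by $C\delta$, so Hoeffding's inequality applies. For $d=2$ write the coordinates of $\Xi_k$ as $(Y_k-\wt Y_k)Y_{k+l}+\wt Y_k(Y_{k+l}-\wt Y_{k+l})$. By Corollary \ref{cor:bern}, \eqref{q}, and \eqref{sparse} with $m'=0$, the second sum has conditional $L^q$-norm at most $C\delta b$, and we use Markov's inequality. The third sum is handled by \eqref{dense} and \eqref{norms}. For $d=2$ we apply them with $A=D^+$ to $f$, $\wt f$ and $f-\wt f$, and use the Cauchy-Schwarz inequality. Altogether, the left-hand side has modulus at most $C\delta b+o(b)$ outside an $R$-small event.

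Corollary \ref{cor:bern} with $q=2$ and $\E\sum_jN_j^2\le n\E N^2$ also show that its $L^2$-norm is at most $C\delta\sqrt n$. We now fix $\wt f$ with $\delta$ small.

\emph{Step 3: truncating the sparse cells.} Let $\tau_m$ truncate each coordinate at $\pm m$, and define
\[
\zeta_k:=\one_{G_k(m)}\big(\tau_m(\wt\xi_k)-\E_T\tau_m(\wt\xi_k)\big)+\E_T\wt\xi_k-\E\wt\xi_k,\qquad
\Delta_k:=\wt\xi_k-\E\wt\xi_k-\zeta_k .
\]
The conditional expectations depend only on $W_{k+1},\dots,W_{k+h}$, so $\zeta_k$ has the required form. By \eqref{moments}, the coordinates of $\Delta_k$ satisfy the assumptions of Lemma \ref{lem:bern} with $a_k=C$, and
\[
\|\Delta_k\|_{4,T}\le C(m^{-1}+\one_{G_k(m)^c}),
\]
where $C$ does not depend on $m$. By Hoeffding's inequality, $G_k(m)$ fails for at most $2nP(G_0(m)^c)$ indices $k\in[n]$, outside an exponentially small event. Distinguish the cells with $N_j\le m'$ from the others and use \eqref{sparse}. For the sum of the $\Delta_k$ over $[n]\setminus(D\cup U)$ we get, outside an $R$-small event,
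\[
\Sigma^2\le Cn\big(m^{-2}+m'P(G_0(m)^c)+\E(N^2\one_{\{N>m'\}})\big).
\]
The bracket is as small as we wish if first $m'$ and then $m$ is large. By Lemma \ref{lem:bern}, \eqref{q} and Markov's inequality, this sum then has modulus at most $\beta b/4$ outside an $R$-small event.

The same bound holds for $\E\Sigma^2$ when the sum runs over all of $[n]$. With Step 2, we can thus make $\sup_n n^{-1}\E|S_n-B_n|^2$ arbitrarily small. Since the matrix square root and $M(\cdot)$ are continuous, (a) follows.

\emph{Step 4: the remaining cells.} We have
\[
S_n-B_n-\sum_{k\in U}\wt\xi_k=\sum_{k=1}^n(\Xi_k-\E\Xi_k)+\sum_{k\in[n]\setminus(D\cup U)}\Delta_k+\sum_{k\in D\setminus U}\wt\xi_k-\sum_{k\in D\cup U}(\zeta_k+\E\wt\xi_k).
\]
The first two sums were treated above, and the last is $o(b)$ on $\mathcal G$. Each coordinate of the third is bounded in modulus by $|\sum_{k\in(D\setminus U)^+}\wt Y_k^d|$. Suppose that $\max_jN_j([n]\setminus U)\le\eps K$. By \eqref{dense} and \eqref{norms}, this bound is then at most $Cs(\eps)b$ outside an $R$-small event. A small $\eps$ gives (b).
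\end{proof}

We can now combine the two sources of a deviation. Every subsequence has a further subsequence along which the limits
\begin{equation}\label{limits}
c_1:=\lim_{n\to\infty}\frac{nx_n^2}{v_n}\in[1,\infty],\qquad c_2:=\lim_{n\to\infty}\frac{V(nx_n)}{v_n}\in[1,\infty]
\end{equation}
exist. With the convention $\infty\cdot0=0$, put
\[
\mathcal J(y,z):=\tfrac12c_1|y|^2+c_2|z|^\theta,\qquad
\mathcal K_s:=\{\bZ^{1/2}y+Mz\one:\mathcal J(y,z)\le s\},
\]
where $y\in\R^{h+1}$, and $z$ ranges over $\R$ if $d=1$ and over $[0,\infty)$ if $d=2$.

\begin{proposition}\label{prop:main}
Assume \eqref{limits}, and let $\beta>0$.

\noindent(a) For $s>0$ we have $\limsup v^{-1}\log P(\operatorname{dist}(S_n/b,\mathcal K_s)>\beta)\le-s$.

\noindent(b) For $y\in\R^{h+1}$ and $z\ge0$ there are signs $\varsigma_n$, equal to $1$ if $d=2$, such that
\[
\liminf v^{-1}\log P\big(|\varsigma_nS_n/b-\bZ^{1/2}y-Mz\one|<\beta\big)\ge-\mathcal J(y,z).
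\]
\end{proposition}

\begin{proof}
It suffices to prove both claims with $C\beta$ in place of $\beta$, where $C$ does not depend on $\beta\le1$. In (b) we may assume $\mathcal J(y,z)<\infty$. Apply Proposition \ref{prop:trunc} with $R>s$ or $R>\mathcal J(y,z)$, respectively. Let $Q(x):=\inf\{|y'|^2/2:\wt\bZ^{1/2}y'=x\}$. We use two properties of $B_n$.

First, $B_n/b$ satisfies the large deviation principle with speed $v$ and good rate function $c_1Q$. If $c_1=\infty$, this is Hoeffding's inequality. If $c_1<\infty$, then $b^2/n=O(w)=o(b)$, so $\sqrt n\ll b\ll n$. In this range, the partial sums of a bounded, centred, stationary, finitely dependent sequence, divided by $b$, satisfy the large deviation principle with speed $b^2/n$ and rate function $Q$, see Chen \cite{Chen}.

Second, suppose that an event depends only on $O(K)$ given variables $\omega_k$. Deleting all terms of $B_n$ which involve these variables changes $B_n$ by $O(K)=o(b)$ and makes it independent of the event.

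(a) On $\mathcal G$ let $U$ be the union of the $\mathcal C_j$ with $N_j>\eps K$, and let $U=\emptyset$ otherwise. Then $U$ is a $J$-cluster for a fixed $J$, and $|U|\le CK$. By Lemma \ref{lem:count}(a) there are integers $m_n=O(K)$ such that, outside an $R$-small event, $G_k(m_n)$ holds for all $k\in[n]$. Define $\hat z$ by $\sum_U\wt Y_k^d=\wt M\hat zb$. By Propositions \ref{prop:trunc}(b) and \ref{prop:upper}(b), outside an $R$-small event,
\[
|S_n/b-B_n/b-\wt M\hat z\one|\le2\beta .
\]
Round $|\hat z|$ down to a multiple $z$ of $\beta$, capped at the first multiple with $z^\theta>s$. If $B_n/b$ is within distance $\beta$ of the possibly empty set $\mathcal Q_z:=\{c_1Q\le s-c_2z^\theta\}$, then $S_n/b$ is within distance $C\beta$ of $\mathcal K_s$. So it suffices to show, for each of the finitely many values of $z$, that
\begin{equation}\label{joint}
P\big(|\hat z|\ge z,\ \operatorname{dist}(B_n/b,\mathcal Q_z)>\beta,\ G_k(m_n)\text{ for all }k\in U\big)\le e^{-(s+o(1))v}.
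\end{equation}
For $z=0$ this follows from the first property. For $c_2z^\theta>s$ it follows from Proposition \ref{prop:upper}(a).

In the remaining case $c_2<\infty$, so $w=O(v)$. We sum over the $e^{o(v)}$ possible lists of intervals forming $U$. Fix such a list, with union $A$. Consider the event that each of its intervals spans a time at most $1$, that $G_k(m_n)$ holds for all $k\in A$, and that $|\sum_A\wt Y_k^d|\ge\wt Mzb$. It depends on $O(K)$ given variables $\omega_k$. By Proposition \ref{prop:upper}(a) it has probability at most $e^{-(c_2z^\theta+o(1))v}$, uniformly in the list. By the two properties of $B_n$, the condition on $B_n$ contributes the further factor $e^{-(s-c_2z^\theta+o(1))v}$. This proves \eqref{joint}.

(b) If $z>0$, take $k_0$, $m$, $\varsigma_n$ and $\mathcal E_n$ from Proposition \ref{prop:lower} for $\wt f$, and put $k_1:=k_0+m$. If $z=0$, take $k_0=k_1=0$, $\varsigma_n=1$ and the sure event. Treating the two signs separately, we may assume that $\varsigma_n=\varsigma$ is constant. Let $O$ be the open ball of radius $\beta$ around $\varsigma\wt\bZ^{1/2}y$. Let $B_n'$ be $B_n$ without the $O(K)$ terms which involve some $\omega_k$ with $k\le k_1$. The event
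\[
\mathcal B_n:=\{B_n'/b\in O\}\setminus\bigcup_{i=k_1}^n\{T_{i+\lfloor\eps K/2\rfloor}-T_i\le1\}
\]
is independent of $\mathcal E_n$.

The convex function $c_1Q$ is finite at the centre of $O$, so it has the same infimum $\iota\le c_1|y|^2/2$ over $O$ and over its closure. Hence $P(B_n'/b\in O)=e^{-(\iota+o(1))v}$. By Lemma \ref{lem:count}(a) and the second property, each removed event meets $\{B_n'/b\in O\}$ in probability at most $e^{-cw-(\iota+o(1))v}$, uniformly in $i$. As $v=O(w)$ and $n=e^{o(w)}$, we obtain $P(\mathcal B_n)=e^{-(\iota+o(1))v}$. Therefore
\[
P(\mathcal E_n\cap\mathcal B_n)\ge e^{-(\mathcal J(y,z)+o(1))v}.
\]
On $\mathcal B_n$ we have $\max_jN_j([n]\setminus[k_0])\le\eps K$ for large $n$. Proposition \ref{prop:trunc} with $U=[k_0]$ completes the proof.
\end{proof}

\section{Sample Mean}

All our scalar results have the same form. For $\tau,M>0$ put
\[
\Psi_{d,n}(\tau,M):=\min_{0\le z\le1}\Big\{\frac{(1-z)^2\,nx_n^2}{2\tau}+\Big(\frac zM\Big)^{\theta_d}V_d(nx_n)\Big\}.
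\]
Here $z$ is the share of the deviation which is carried by the cluster. Let $\sigma_{\overline Y}^2:=\sum_{k\in\Z}\gamma(k)$ be the asymptotic variance of the sample mean.

\begin{theorem}\label{thm:mean}
Assume (K), (W) and (L), and assume $p<2$ if $L$ is a Brownian motion. Then $\sigma_{\overline Y}^2>0$, and for every bounded positive sequence $(x_n)$ with $nx_n^2\to\infty$,
\[
-\log P(|\overline Y_n|>x_n)\sim\Psi_{1,n}(\sigma_{\overline Y}^2,M_1).
\]
In particular, $-\log P(|\overline Y_n|>x)\sim(x/M_1)^{\theta_1}V_1(n)$ for every $x>0$.
\end{theorem}

\begin{proof}
Let $F$ be the spectral measure of $X$, which is absolutely continuous, and let $\varphi$ be the characteristic function of $W_1$. As $W_1$ is not constant, $|\varphi|<1$ almost everywhere. For $0<t<1$,
\[
\sum_{k\in\Z}t^{|k|}\gamma(k)=\int\frac{1-t^2|\varphi|^2}{|1-t\varphi|^2}\dd F\ge\frac14\int(1-|\varphi|^2)\dd F>0 .
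\]
Letting $t\uparrow1$ gives $\sigma_{\overline Y}^2>0$.

For the asymptotics we may assume \eqref{limits}. Then $\Psi_{1,n}(\sigma_{\overline Y}^2,M_1)/v_n$ converges to
\[
\inf\{\mathcal J(y,z):y,z\ge0,\ \sigma_{\overline Y}\,y+M_1z\ge1\}.
\]
This number is positive. It is finite because $\min\{c_1,c_2\}=1$, and by scaling it does not change if the last inequality is made strict. If $s$ is smaller than it, then $\mathcal K_s$ is a compact subset of $(-1,1)$. So both bounds follow from Proposition \ref{prop:main} with $d=1$. For constant $x_n$ we have $c_1=\infty$, which gives the last claim.
\end{proof}

\begin{remark}\label{rem:sharp}
The restriction $p<2$ reflects a change of behaviour. Let $L$ be a Brownian motion and $\liminf\Phi(x)/x^2>0$, as for inverse Gaussian waiting times. Then $\E e^{cN^2}<\infty$ for some $c>0$, so $\sum_jN_j^2\le Cn$ outside an exponentially small event. Given $T$, the variable $n\overline Y_n$ is centred normal with variance at most $C\sum_jN_j^2$. Hence $P(|\overline Y_n|>x)\le e^{-cn}$ for large $n$.
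\end{remark}

\section{Sample Autocovariance}

For the sample autocovariance there is no such restriction, since $\theta_2<1$ always holds. Besides $\gamma_n^*$ and $\rho_n^*$ we consider the mean corrected versions
\[
\widehat\gamma_n(l):=\frac1n\sum_{k=1}^{n-l}(Y_k-\overline Y_n)(Y_{k+l}-\overline Y_n),\qquad\widehat\rho_n(l):=\frac{\widehat\gamma_n(l)}{\widehat\gamma_n(0)}.
\]
Let $\bZ$ be the matrix of Section 3 for $d=2$. As in \cite{BC}, the asymptotic variance of $\rho_n^*(l)$ is $\mathbf W_{ll}:=(\bZ_{ll}-2\rho(l)\bZ_{0l}+\rho(l)^2\bZ_{00})/\gamma(0)^2$.

\begin{theorem}\label{thm:acov}
Assume (K), (W) and (L). Let $h\in\N_0$, let $(x_n)$ be a bounded positive sequence with $nx_n^2\to\infty$, and put $v_n=\min\{nx_n^2,V_2(nx_n)\}$.

\noindent(a) If the limits \eqref{limits} exist, then $x_n^{-1}(\gamma_n^*(l)-\gamma(l))_{l=0,\dots,h}$ satisfies the large deviation principle in $\R^{h+1}$ with speed $v_n$ and good rate function
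\[
I(x)=\inf\big\{\tfrac12c_1|y|^2+c_2z^{\theta_2}:\ y\in\R^{h+1},\ z\ge0,\ x=\bZ^{1/2}y+M_2z\one\big\}.
\]
In particular, $(\gamma_n^*(l)-\gamma(l))_{l=0,\dots,h}$ satisfies it with speed $V_2(n)$. The rate is then $(z/M_2)^{\theta_2}$ at $z\one$ for $z\ge0$, and it is infinite off this ray.

\noindent(b) If $\bZ_{ll}>0$, then $-\log P(\gamma_n^*(l)>\gamma(l)+x_n)\sim\Psi_{2,n}(\bZ_{ll},M_2)$.

\noindent(c) If $l\ge1$, $\mathbf W_{ll}>0$ and $\limsup x_n<1-\rho(l)$, then
\[
-\log P(\rho_n^*(l)>\rho(l)+x_n)\sim\Psi_{2,n}\Big(\mathbf W_{ll},\ \frac{(1-\rho(l)-x_n)M_2}{\gamma(0)}\Big).
\]
If $nx_n^2/V_2(nx_n)\to\infty$, then (b) and (c) hold without the positivity conditions, with $\Psi_{2,n}(\tau,M)$ replaced by $M^{-\theta_2}V_2(nx_n)$.

\noindent(d) All assertions also hold for $\widehat\gamma_n$ and $\widehat\rho_n$.
\end{theorem}

\begin{proof}
(a) The level sets of $I$ are the compact sets $\mathcal K_s$. So Proposition \ref{prop:main} is the large deviation principle in its level set form, cf.\ \cite[Chapter 3]{FW}. For $x_n=1$ we have $c_1=\infty$ and $c_2=1$.

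(b) Pass to a subsequence satisfying \eqref{limits} and apply (a) to the half-space $\{x:x_l>1\}$. By scaling, $I$ has the same infimum over it and over its closure. This infimum is the limit of $\Psi_{2,n}(\bZ_{ll},M_2)/v_n$.

(c) We may assume in addition that $x_n\to x_\infty$. By (a), the event $\{\gamma_n^*(0)=0\}$ is $R$-small for every $R$. Outside it, $\rho_n^*(l)>\rho(l)+x_n$ holds exactly when the vector in (a) lies in the half-space
\[
\{y:\ y_l-(\rho(l)+x_n)y_0>\gamma(0)\}.
\]
By exponential tightness and the equality of the open and closed infima, we may replace $x_n$ by $x_\infty$ here. The linear form takes the value $1-\rho(l)-x_\infty>0$ at $\one$. If $c_1<\infty$, then $x_\infty=0$ and the form has variance $\gamma(0)^2\mathbf W_{ll}$ under $\bZ$. If $c_1=\infty$, the matrix $\bZ$ plays no role. We conclude as in (b).

(d) Expanding the products gives
\[
|\widehat\gamma_n(l)-\gamma_n^*(l)|\le C\,\overline Y_n^2+\frac Cn\sum_{k=1}^hY_k^2+\frac Cn\sum_{k=n-h+1}^{n+h}Y_k^2 .
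\]
We show that the right-hand side exceeds $\beta x_n$ only on an $R$-small event, for all $\beta,R>0$. For the single terms this follows from Lemma \ref{lem:levy}(a), because $\sqrt b/H\to\infty$. For the mean we use Step 1 of the proof of Proposition \ref{prop:trunc}. Outside an $R$-small event, \eqref{dense} and \eqref{norms} give
\[
\Big|\sum_{k\in D}Y_k\Big|^2\le|D|\sum_{k\in D}Y_k^2=o(nb),
\]
while Corollary \ref{cor:bern}, \eqref{q} and \eqref{sparse} give
\[
\Big\|\sum_{k\in[n]\setminus D}Y_k\Big\|_{q,T}\le C\sqrt{qn}+o(b)=o(\sqrt{nb}).
\]
By Markov's inequality, $\{\overline Y_n^2>\beta x_n\}$ is $R$-small. So the two normalized vectors are exponentially equivalent, and (a) holds for $\widehat\gamma_n$. Parts (b) and (c) used only (a).
\end{proof}

\begin{remark}\label{rem:poisson}
For Poisson sampling, $\Phi(x)\sim x\log x$ at every sampling rate. Here $M_d=\|f\|_2^d$ in case (B) and $M_d=\|f\|_\infty^d$ in case (J). Minimizing in \eqref{V} gives the following equivalents as $b\to\infty$.
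\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
driving process&$V_1(b)$&$V_2(b)$\\\hline
Brownian motion&$(3/2)^{1/3}(b\log b/\sigma)^{2/3}$&$(b\log b)^{1/2}/\sigma$\\
$\Lambda(x)\sim x\log x/c$ (bounded jumps)&$(b/c)^{1/2}\log b$&$(b/(4c^2))^{1/3}\log b$\\
$\Lambda(x)\sim x/c$ (e.g.\ centred gamma)&$(2b\log b/c)^{1/2}$&$(9b\log b/(4c^2))^{1/3}$\\\hline
\end{tabular}
\end{center}
The first row gives \eqref{head} and the formula in the abstract. It also locates the end of the Gaussian range exactly. The function $(1-z)^2+t\sqrt z$ on $[0,1]$ is minimal at $z=0$ if and only if $t^2\ge32/27$. Hence, for a Brownian motion, Poisson sampling and $\bZ_{ll}>0$,
\[
\log P(\gamma_n^*(l)>\gamma(l)+x_n)\sim-\frac{nx_n^2}{2\bZ_{ll}}
\quad\Longleftrightarrow\quad
\limsup_{n\to\infty}\frac{nx_n^3}{\log n}\le\frac{9\,\bZ_{ll}^2}{4\,\gamma(0)} .
\]
At this threshold the minimizing share $z$ jumps from $0$ to $2/3$.
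\end{remark}

If the sampling times are recorded, the cluster can be disarmed by weights of Riemann sum type. For $\eps>0$ let
\[
\varpi_k:=\min\{1,W_k/\eps\},\qquad\gamma_n^\eps(l):=\frac{\sum_{k=1}^n\varpi_kY_kY_{k+l}}{\sum_{k=1}^n\varpi_k}.
\]
If $W_1\ge\eps$ a.s., as for equidistant sampling and small $\eps$, then $\gamma_n^\eps=\gamma_n^*$. Note that $\alpha'/2>\theta_2$ when $\alpha'$ is close to $\alpha$, and that $\alpha'/2=1$ in case (B).

\begin{proposition}\label{prop:weights}
Assume (K) and (L).

\noindent(a) For every law of $W_1>0$ and all $\eps,x>0$ there is $c>0$ such that, for large $n$,
\[
P(|\gamma_n^\eps(l)-\gamma(l)|>x)\le\exp(-cn^{\alpha'/2}).
\]
(b) Under (W), $\lim_{\eps\to0}\limsup_{n\to\infty}P(\sqrt n\,|\gamma_n^\eps(l)-\gamma_n^*(l)|>x)=0$ for all $x>0$.
\end{proposition}

\begin{proof}
Put $P_k=Y_kY_{k+l}$.

(a) The weights in a cell add up to at most $1+1/\eps$. By Corollary \ref{cor:bern},
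\[
\Big\|\sum_{k=1}^n\varpi_k(P_k-\E_TP_k)\Big\|_{q,T}\le C(\sqrt{qn}+q^{2/\alpha'}).
\]
Apply Markov's inequality with an even $q\sim cn^{\alpha'/2}$ and small $c$. The variables $\varpi_k(\E_TP_k-\gamma(l))$ are bounded and finitely dependent. They are centred because $W_k$ is independent of $T_{k+l}-T_k$. Hoeffding's inequality applies to their sum and to $\sum\varpi_k$.

(b) Use the same splitting with the weights $1-\varpi_k\le\one_{\{W_k<\eps\}}$ and $q=2$. For every $m'\ge1$ it gives
\[
\frac1n\,\E\Big(\sum_{k=1}^n(1-\varpi_k)(P_k-\gamma(l))\Big)^2\le C\big(m'P(W_1<\eps)+\E(N^2\one_{\{N>m'\}})\big).
\]
So the left-hand side tends to zero with $\eps$, uniformly in $n$. It remains to note that $n^{-1}\sum\varpi_k\to\E\varpi_1$, that $\E\varpi_1\to1$ as $\eps\to0$, and that $\sqrt n(\gamma_n^*(l)-\gamma(l))$ is bounded in $L^2$.
\end{proof}

\begin{remark}
Without (W) and (L) there is still a qualitative dichotomy. The probabilities $P(|\gamma_n^*(0)-\gamma(0)|>x)$ decay exponentially for all $x>0$ if and only if $L$ is a Brownian motion and $W_1$ is bounded away from zero.

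Sufficiency is Proposition \ref{prop:weights}(a). If $L$ has jumps, then $P(Y_1^2>Cn)\ge e^{-o(n)}$ by \cite[Theorem 26.1]{Sato}. Now let $L$ be a Brownian motion, let $0$ belong to the support of $W_1$, and fix $k$. With positive probability, the conditionally normal variable $k^{-1/2}(Y_1+\dots+Y_k)$ has conditional variance at least $k\gamma(0)/2$. Its square is at most $n\gamma_n^*(0)$ for $n\ge k$. So the exponential rate is $O(1/k)$ for every $k$, and hence zero.
\end{remark}

\section{An Application to the Error Probabilities of Ornstein-Uhlenbeck Estimators}

Let $f(s)=e^{-as}\one_{[0,\infty)}(s)$ with $a>0$, and let $W_1\sim\mathrm{Exp}(\lambda)$. Then $\gamma(0)=\sigma^2/(2a)$ and $\rho(1)=\lambda/(\lambda+a)$. Brandes and Curato \cite[Section 5]{BC} proposed the estimators
\[
a^*:=\lambda\Big(\frac1{\rho_n^*(1)}-1\Big),\qquad\widehat a:=\widehat\lambda\Big(\frac1{\rho_n^*(1)}-1\Big),\qquad\widehat\lambda:=\Big(\frac1n\sum_{k=1}^nW_{k+1}\Big)^{-1}.
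\]
They compared $\widehat a$ with $\widehat a_{eq}:=-\lambda\log\rho_{eq}^*$, where $\rho_{eq}^*$ is the lag one sample autocorrelation on the lattice $\lambda^{-1}\Z$. We count $\rho_{eq}^*\le0$ as an error of $\widehat a_{eq}$.

\begin{theorem}\label{thm:ou}
Assume (L), and let $0<x<a$. Then
\[
-\log P(|\widehat a-a|>x)\sim-\log P(\widehat a<a-x)\sim\Big(\frac{\gamma(0)}{M_2}\cdot\frac{\lambda x}{(a-x)(\lambda+a)}\Big)^{\alpha/(\alpha+2)}V_2(n),
\]
where $M_2=1/(2a)$ in case (B) and $M_2=1$ in case (J). The same holds for $a^*$. For a Brownian motion the right-hand side is equivalent to
\[
\sqrt{\frac{\lambda x}{(a-x)(\lambda+a)}\;n\log n}\,.
\]
For all $a$, $\lambda$ and $L$,
\[
\frac{\log P(|\widehat a-a|>x)}{\log P(|\widehat a_{eq}-a|>x)}\to0,\qquad n\to\infty .
\]
\end{theorem}

\begin{proof}
Here $\theta_2=\alpha/(\alpha+2)$. On the ray in Theorem \ref{thm:acov}(a), the ratio $(\gamma(1)+z)/(\gamma(0)+z)$ is at least $\rho(1)$. So $P(\rho_n^*(1)<\rho(1)-\beta)=O(e^{-RV_2(n)})$ for all $\beta,R>0$. This disposes of the events $\{a^*>a+x\}$ and $\{\rho_n^*(1)\le0\}$.

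If $\rho_n^*(1)>0$, then $a^*<a-x$ means $\rho_n^*(1)>\varrho:=\lambda/(\lambda+a-x)$. Since
\[
\frac{\varrho-\rho(1)}{1-\varrho}=\frac{\lambda x}{(a-x)(\lambda+a)},
\]
Theorem \ref{thm:acov}(c) and Remark \ref{rem:poisson} give the claim for $a^*$. It carries over to $\widehat a$, because $P(|\widehat\lambda-\lambda|>\beta)$ is exponentially small and the constant is continuous in $x$. Finally, Proposition \ref{prop:weights}(a) with constant waiting times gives $P(|\widehat a_{eq}-a|>x)\le\exp(-cn^{\alpha'/2})$, and we can take $\alpha'/2>\theta_2$.
\end{proof}

According to \cite{BC}, in the Brownian case $\widehat a$ has a smaller asymptotic variance than $\widehat a_{eq}$ once $a/\lambda$ exceeds about $2.58$. Theorem \ref{thm:ou} shows that its relative efficiency in terms of fixed errors, in the sense of Bahadur, is nevertheless zero. The loss comes from underestimating $a$. If $\rho_n^*(1)$ is replaced by $\gamma_n^\eps(1)/\gamma_n^\eps(0)$, then Proposition \ref{prop:weights} restores exponentially small error probabilities in the Brownian case. For small $\eps$, the change on the scale $n^{-1/2}$ is arbitrarily small.

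\begin{remark}
For $p>1$ the maximizer in \eqref{M} has a non-trivial shape. Let $X$ be the Brownian OU process, and let $W_1$ be inverse Gaussian with shape parameter $\nu$, so that $\Phi(x)\sim\nu x^2/2$. With $\psi=f*u$ we have $\|u\|_2^2=\|\psi'\|_2^2+a^2\|\psi\|_2^2$. The inequality $\|\psi\|_4^4\le3^{-1/2}\|\psi\|_2^3\|\psi'\|_2$ of Sz.-Nagy \cite{SzN} gives
\[
M_2=\sup_\psi\frac{\|\psi\|_4^2}{\|\psi'\|_2^2+a^2\|\psi\|_2^2}=\frac{\sqrt3}{4a^{3/2}},
\]
attained at $\psi(t)=1/\cosh(at)$, with $g$ proportional to $\psi^2$. Since $V_2(b)\sim3(\nu b^2/(32\sigma^4))^{1/3}$, we obtain for all $l$ and all $x>0$
\[
\log P(\gamma_n^*(l)>\gamma(l)+x)\sim-\Big(\frac{9a\nu}8\Big)^{1/3}\Big(\frac{nx}{\gamma(0)}\Big)^{2/3}.
\]
\end{remark}

\section{Conclusion}

We determined the logarithmic deviation probabilities of the sample moments of a renewal sampled moving average process, from the central limit scale up to deviations of order one. The variances of Brandes and Curato \cite{BC} describe them while $nx_n^2$ is small compared with $V_d(nx_n)$. Far beyond that range they are governed by the shortest waiting times, the tail of the driving process and the constant $M_d$.

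Our results are logarithmic, and they do not cover long memory kernels or driving processes with polynomial tails. For lower deviations of the sample autocovariance beyond the transition, we showed only that they are negligible at the speed of the upper ones. Their exact rate remains open.

\end{document}
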